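# The optimal noise-uniform relaxation rate of one-dimensional Mean Field Games with negative coordination and a quadratic gain

Claude

*Autonomous unpublished manuscript*

## Abstract

**A Mean Field Game with a long optimization time spends most of that time near its ergodic state. We determine how fast this state is approached in the one-dimensional game with negative coordination of Bonnemain, Gobron and Ullmo, for a quadratic external gain of frequency $\omega_0$ and a smooth, even, convex terminal cost. For compactly supported initial data, the recentered density relaxes in Wasserstein distance at the rate $\sqrt3\,\omega_0$, with a constant independent of the noise. No larger rate has this property. When all agents start at the maximum of the gain, the width of the exact solution lies between a parabolic and a Gaussian scaling law, up to an explicit terminal correction, at all times and for all parameters. We also prove that the breathing frequency of the harmonically trapped, repulsive, one-dimensional Gross–Pitaevskii equation always exceeds $\sqrt3\,\omega_0$.**

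---

**Contents**

1. Introduction
2. The quadratic game and its representations
3. The ergodic state
4. Time dependent problem: expansion from a point
5. The game with general initial data
6. Conclusion

A. Existence, uniqueness and growth estimates
B. Proof that $\theta$ and $\theta^*$ are monotone
C. The small noise limit

---

## 1 Introduction

Mean Field Games [2,3] describe large populations of optimizing agents through two coupled equations, one running forward in time and the other backward. For a quadratic control cost, they become an imaginary time non-linear Schrödinger equation [4]. Bonnemain, Gobron and Ullmo [1] used this correspondence to study agents who avoid one another. In their picture, a narrow crowd spreads first as a Gaussian, then as an inverted parabola, and finally settles in an ergodic state.

The last stage is treated heuristically in [1]. The matching with the ergodic state is presented there as a qualitative estimate. The stability analysis is made in the Thomas–Fermi approximation and leads, for the gain $U_0=-\mu\omega_0^2x^2/2$, to a Legendre equation. Its solution $Q_1$ suggests that even perturbations decay like $e^{-\omega_0t}$, whereas its first non-constant even polynomial solution decays like $e^{-\sqrt3\omega_0t}$. The two differ by their behavior at the edge of the crowd, where the approximation fails, so the bulk equation alone cannot decide between them.

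The rigorous literature does not settle this point. For local couplings, exponential convergence is known on the torus, with constants that depend on the noise [5,6]. The whole-space results of [7,8] need couplings that are regular functions of the measure, which excludes a pointwise dependence on the density. Without noise, one has averaged convergence [9], exponential convergence for positive densities in one dimension without a potential [10], and a detailed theory of the free boundary [11,12]. In the theory of condensates, $\sqrt3\,\omega_0$ is the familiar Thomas–Fermi limit of the breathing frequency [14,15]. Away from that limit, sum rules bound this frequency from above [13,14]. We know of no earlier proof that $\sqrt3\,\omega_0$ is a lower bound at every coupling, even for the linearized equation.

In this paper we show that the rate $\omega_0$ can be improved to $\sqrt3\,\omega_0$ for the full non-linear game, uniformly in the noise, and no further. We work in one dimension, with the quadratic gain, compactly supported initial data and a smooth, even, convex terminal cost of at most quadratic growth. The rigid motion of the center of mass, which does occur at rate $\omega_0$, is subtracted. For a crowd starting at the origin we obtain more, namely

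$$
z_{\rm P}(\omega_0t)-2e^{-\omega_0(T-t)}\;\le\;\frac{\Sigma_t}{\Sigma_{\rm er}}\;\le\; z_{\rm G}(\omega_0t)+e^{-\omega_0(T-t)} .
$$

Here $\Sigma_t$ and $\Sigma_{\rm er}$ are the standard deviations of the crowd and of the ergodic state, and $z_{\rm P}$, $z_{\rm G}$ are explicit parabolic and Gaussian laws. Once the external gain is included, the two shapes used in [1] thus provide bounds on the exact width, and both bounds are optimal.

Several of our tools are borrowed. The scaling laws are imaginary time versions of those of [16]. The change of variables of section 2.2 is a mean field counterpart of the mapping between the delta Bose gas and ranked diffusions [17]. We also use the Poincaré inequality weighted by the Stein kernel [18], and the idea of displacement convexity [19]. Functionals involving gradients of the density generally lack this convexity [20], and the diffusion term indeed produces a contribution of the wrong sign. The main step is to control it through a lower bound on the pressure, which comes from the forward-backward structure.

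Section 2 introduces the game and a comparison principle. Section 3 deals with the ergodic state and its linear stability (Theorem 1). Section 4 proves the two bounds above (Theorem 2) and their optimality (Theorem 3). Section 5 treats general initial data (Theorem 4), and section 6 concludes. Technical proofs are in the appendices.

## 2 The quadratic game and its representations

### 2.1 Mean Field Game equations

Each agent moves according to $dX=a\,dt+\sigma\,dB$ and minimizes the expectation of

$$
\int_0^T\Big(\frac{\mu a^2}{2}+\frac{\mu\omega_0^2X^2}{2}+|g|\,m(t,X)\Big)dt+c(X_T),
$$

where $m$ is the density of agents. We measure times in units of $1/\omega_0$, lengths in units of $\sigma/\sqrt{\omega_0}$ and costs in units of $\mu\sigma^2$. The value function $u$ and the density then obey

$$
-u_t-\tfrac12u_{xx}+\tfrac12u_x^2=\tfrac12x^2+\gamma m,\qquad m_t-\tfrac12m_{xx}-(mu_x)_x=0, \tag{1}
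$$

with $m(0)=m_0$ and $u(T)=c$. The only remaining parameter is

$$
\gamma=\frac{|g|}{\mu\sigma^3\sqrt{\omega_0}},
$$

the ratio of our unit of length to the healing length $\nu=\mu\sigma^4/|g|$. Weak noise and strong interactions both correspond to $\gamma\to\infty$.

**Standing assumptions.** We take $\gamma\ge0$ and $T>0$. The initial distribution $m_0$ is a compactly supported probability measure, possibly a Dirac mass. The terminal cost $c$ is smooth, even and convex, with $c(0)=0$, with $c''$ bounded, and with higher derivatives of polynomial growth. This covers the flat terminal cost and, by Lemma 4 below, the ergodic value function.

Solutions are understood in the Schrödinger representation. Let $\mathbb P$ be the law of Brownian motion started from $m_0$, and set

$$
S_t=\int_t^T\big(\tfrac12X_s^2+\gamma m(s,X_s)\big)ds+c(X_T),\qquad \Phi(t,x)=\mathbb E\big[e^{-S_t}\mid X_t=x\big],
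$$

the expectation being over Brownian paths. We say that $m$ solves the game if it is the flow of time marginals of

$$
d\mathbb Q=\Phi(0,X_0)^{-1}e^{-S_0}\,d\mathbb P. \tag{2}
$$

We write $\Gamma=m/\Phi$, $u=-\log\Phi$ and $u^*=-\log\Gamma$. Then (1) holds and $\Gamma_t=\frac12\Gamma_{xx}-(\frac12x^2+\gamma m)\Gamma$. Under $\mathbb Q$, the process $X$ has drift $-u_x$, and its time reversal has drift $-u^*_x$.

**Lemma 1.** *The game has a unique solution. It is smooth and positive on $(0,T]\times\mathbb R$, and $m\le\Gamma\le M\,G_t*m_0$, where $G_t$ is the heat kernel and $M$ a constant. On each strip $[t_0,T]\times\mathbb R$ with $t_0>0$, the functions $u$ and $u^*$ grow at most quadratically, and all their derivatives at most polynomially.*

The proof is in Appendix A. The constants in this lemma depend on $\gamma$ and $T$. They serve only to justify computations and do not enter our bounds.

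### 2.2 Alternative representations

#### 2.2.1 Cumulative representation

Define

$$
f(t,x)=\int_{-\infty}^xm(t,y)\,dy-\tfrac12,\qquad \theta=u_x+\gamma f,\qquad\theta^*=u^*_x+\gamma f .
$$

Integrating the Fokker–Planck equation gives

$$
f_t-\tfrac12f_{xx}-u_xf_x=0. \tag{3}
$$

Let $\mathcal B=-\partial_t-\frac12\partial_x^2+u_x\partial_x$ and $\mathcal F=\partial_t-\frac12\partial_x^2+u_x^*\partial_x$. Differentiating the equations for $u$ and $u^*$ gives $\mathcal Bu_x=\mathcal Fu_x^*=x+\gamma m_x$. From (3) and $u_x+u_x^*=-m_x/m$ we get $\mathcal Bf=\mathcal Ff=-m_x$. The gradient of the density therefore cancels:

$$
\mathcal B\theta=x,\qquad\mathcal F\theta^*=x. \tag{4}
$$

The right-hand sides are increasing in $x$. This has the following consequence, proved in Appendix B.

**Lemma 2.** *For every solution, $\theta_x\ge0$, and $\theta$ grows at most linearly on each strip $[t_0,T]\times\mathbb R$. If $m_0=\delta_0$, then also $\theta^*_x\ge0$.*

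#### 2.2.2 Hydrodynamic representation

Introduce the velocity and the total pressure,

$$
v=\frac{\theta^*-\theta}2,\qquad P=\frac\gamma2m^2-\frac m4(\log m)_{xx}=\frac m4(\theta_x+\theta_x^*), \tag{5}
$$

and let $D_t=\partial_t+v\partial_x$. Then $\mathcal B=-D_t-\frac1{2m}\partial_xm\partial_x$ and $\mathcal F=D_t-\frac1{2m}\partial_xm\partial_x$. Equations (1) and (4) give the hydrodynamic equations of [1] in the form

$$
D_tm=-mv_x=m\theta_x-2P,\qquad D_tv=x+\frac{P_x}{m}. \tag{6}
$$

By Lemma 2,

$$
P\ge-\tfrac12D_tm\quad\text{for every solution},\qquad P\ge0\quad\text{if }m_0=\delta_0. \tag{7}
$$

### 2.3 A comparison principle

**Lemma 3.** *Let $(f,\theta)$ come from a solution, let $0<t_0<T$, and let $I=\mathbb R$ or $I=[0,\infty)$. Let $\tilde f,\tilde\theta$ be smooth on $[t_0,T]\times I$, with $\tilde\theta$ of at most linear growth and $\tilde f-f\to0$ at infinity, uniformly in $t$. If $I=[0,\infty)$, assume that $f,\theta,\tilde f,\tilde\theta$ vanish at $x=0$. Suppose that $\alpha=\tilde\theta-\gamma\tilde f$ satisfies $\alpha(T)\le c'$ and*

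$$
\tilde f_t-\tfrac12\tilde f_{xx}-\alpha\tilde f_x=0,\qquad-\tilde\theta_t-\tfrac12\tilde\theta_{xx}+\alpha\tilde\theta_x\le x .
$$

*Then $\sup_{[t_0,T]\times I}(\tilde f-f)=\sup_I(\tilde f-f)(t_0,\cdot)$.*

*Proof.* Put $d=\tilde f-f$, $e=\tilde\theta-\theta$ and $D=\sup d\ge0$. Subtracting (3) and (4),

$$
d_t-\tfrac12d_{xx}-\alpha d_x=m(e-\gamma d),\qquad-e_t-\tfrac12e_{xx}+\alpha e_x+\theta_x(e-\gamma d)\le0,
$$

and $e(T)\le\gamma d(T)$. Since $\theta_x\ge0$, the function $e-\gamma D$ is a subsolution of a backward equation with non-negative potential. It is non-positive at $t=T$, and at $x=0$ in the half-line case. The maximum principle, applied after subtracting a small multiple of $(1+x^2)\exp(K(T-t))$ with $K$ large, gives $e\le\gamma D$.

It follows that

$$
\big(\partial_t-\tfrac12\partial_x^2-\alpha\partial_x+\gamma m\big)(D-d)=m(\gamma D-e)\ge0 .
$$

Suppose that $D>\sup d(t_0,\cdot)$. Then $D>0$, so $D$ is attained at a time $t>t_0$ and at an interior point of $I$. The strong maximum principle forces $d(t_0,\cdot)\equiv D$, a contradiction. ∎

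## 3 The ergodic state

We write $\rho=m_{\rm er}=\Psi^2$ for the ergodic density. Here $\Psi$ is the normalized, positive, even Gross–Pitaevskii ground state (see e.g. [21]):

$$
-\tfrac12\Psi''+\big(\tfrac12x^2+\gamma\Psi^2\big)\Psi=\lambda\Psi .
$$

Let $p=u_{\rm er}'=-\Psi'/\Psi$, so that $\rho'=-2p\rho$ and $p'=p^2-x^2-2\gamma\rho+2\lambda$. The standard asymptotics of the decaying solution give $p=x+O(1)$. Hence $\rho$ has Gaussian tails and all derivatives of $p$ grow at most polynomially.

We denote by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ the scalar product and norm of $L^2(\rho\,dx)$, and set

$$
L=-\tfrac12\partial_x^2+p\,\partial_x,\qquad k=p'+\gamma\rho,\qquad\Sigma_{\rm er}=\|x\| .
$$

The pressure (5) of the ergodic state is

$$
P_{\rm er}=P_{\rm int}+P_{\rm kin}=\tfrac12\rho k,\qquad P_{\rm int}=\tfrac\gamma2\rho^2,\qquad P_{\rm kin}=\tfrac12\rho p' .
$$

### 3.1 Shape of the distribution

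Differentiating the equation for $p$ gives $Lp=x+\gamma\rho'$, or equivalently $pk-\frac12k'=x$. Thus $P_{\rm er}'=-x\rho$, and

$$
P_{\rm er}(x)=\int_x^\infty y\rho(y)\,dy>0,\qquad\int P_{\rm er}\,dx=\Sigma_{\rm er}^2. \tag{8}
$$

In particular $k>0$. The first claim of the next lemma is the well-known log-concavity of the ground state.

**Lemma 4.** *One has $p'\ge0$ and $1\le k\le k(0)$. For $x\ge0$, one has $0\le p\le x$ and $0\le-\gamma\rho'\le2x$.*

*Proof.* Suppose that $Ly+qy\ge0$ with $q>0$, either on $\mathbb R$ or on $[0,\infty)$ with $y(0)=0$, and that all functions involved grow polynomially. Integrating against $\rho\,y_-$, where $y_-=\max(-y,0)$, shows that $y\ge0$.

Differentiating the relations above gives

$$
\begin{aligned}
Lp'+(k+\gamma\rho)p'&=1+4\gamma\rho p^2,\\
L(k-1)+(k+1)(k-1)&=\gamma\rho k,\\
Lk'+(k+2p')k'&=\gamma\rho'k .
\end{aligned}
$$

The first two identities yield $p'\ge0$ and $k\ge1$. On $[0,\infty)$ we then have $p\ge0$ and $\rho'\le0$, so the third yields $k'\le0$. Therefore $pk=x+\frac12k'\le x$. This gives $p\le x$ and $-\gamma\rho'=2\gamma\rho p\le2kp\le2x$. ∎

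### 3.2 A weighted Poincaré inequality

Let $\xi$ be a smooth function of at most linear growth with $\langle\xi,1\rangle=0$, and define the bounded function

$$
Z(x)=\frac1{P_{\rm er}(x)}\int_x^\infty\rho\,\xi\,dy. \tag{9}
$$

Then $\xi=xZ-P_{\rm er}Z'/\rho$. Squaring and integrating the cross term by parts gives $\|\xi\|^2=\int P_{\rm er}Z^2+\int P_{\rm er}^2Z'^2/\rho$. Whenever $P_{\rm er}\xi'$ is integrable, we thus have

$$
\int P_{\rm er}Z^2\,dx\le\|\xi\|^2=\int P_{\rm er}Z\,\xi'\,dx. \tag{10}
$$

By Cauchy–Schwarz, $\|\xi\|^2\le\int P_{\rm er}\xi'^2$, which is the inequality of [18]. The non-linear problem will require the form (10).

### 3.3 Displacements from the ergodic state

For $t>0$, let $Y(t,\cdot)$ be the increasing map that transports $\rho$ to $m(t)$, and let $\bar x(t)$ be the mean of $m(t)$. We set

$$
\xi=Y-x-\bar x,\qquad\eta=\xi_x>-1,\qquad b=\frac1{1+\eta}=\frac{m(t,Y)}{\rho},\qquad\Pi=P(t,Y).
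$$

The quantity

$$
W(t)=\|\xi(t)\|
$$

is the quadratic Wasserstein distance between the recentered density and $m_{\rm er}$. At $t=0$ we define $W$ as that distance.

A derivative with respect to $Y$ is $b\,\partial_x$, so (5) becomes

$$
\Pi=P_{\rm int}b^2+P_{\rm kin}b^3-\tfrac14b^2(\rho b_x)_x. \tag{11}
$$

Since $Y_t=v(t,Y)$, equation (6) gives $Y_{tt}=Y+\Pi_x/\rho$. Hence

$$
\ddot{\bar x}=\bar x,\qquad\xi_{tt}=\xi+\frac{(\Pi-P_{\rm er})_x}{\rho}. \tag{12}
$$

Appendix A justifies the integrations by parts and the differentiations under the integral sign made below.

### 3.4 Stability analysis

Linearizing (11) and (12) gives $\xi_{tt}=\mathcal M\xi$, where

$$
\mathcal M\xi=\xi-\frac1\rho\big((2P_{\rm int}+3P_{\rm kin})\xi'\big)'+\frac1{4\rho}(\rho\xi'')'' .
$$

We take the Friedrichs extension of $\mathcal M$ from $C_c^\infty$ in $L^2(\rho\,dx)$. An eigenvalue $\omega^2$ corresponds to modes $e^{\pm\omega t}$ of the game. The numbers $\omega$ are also the Bogoliubov frequencies of the condensate, since the same linearization in Eulerian variables reads $\mathcal M\varphi'=\big((L+2\gamma\rho)L\varphi\big)'$. Constants are rigid translations and have $\omega=1$.

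**Theorem 1.** *Let $\gamma>0$, and let $\omega_*^2$ be the bottom of the spectrum of $\mathcal M$ on the orthogonal complement of the constants. Let $\Delta>0$ be the gap between the two lowest eigenvalues of $-\frac12\partial_x^2+\frac12x^2+\gamma\rho$. Then*

$$
3<3+\Delta^2\le\omega_*^2\le4-\frac{\gamma}{2\Sigma_{\rm er}^2}\int\rho^2\,dx<4 .
$$

*Proof.* An integration by parts gives $\|L\xi\|^2=\frac14\int\rho\xi''^2+\int P_{\rm kin}\xi'^2$. Therefore

$$
\langle\xi,\mathcal M\xi\rangle=\|\xi\|^2+2\int P_{\rm er}\,\xi'^2\,dx+\|L\xi\|^2 .
$$

A cutoff argument shows that $1$ and $x$ belong to the form domain. For the lower bound it suffices to consider $\xi$ of zero mean that differ from a constant by a function in $C_c^\infty$. The second term is at least $2\|\xi\|^2$ by section 3.2. The third is at least $\Delta^2\|\xi\|^2$, because $\Psi L\Psi^{-1}=-\frac12\partial_x^2+\frac12x^2+\gamma\rho-\lambda$. For the upper bound, take $\xi=x$ and use (8). ∎

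The upper bound is the usual sum rule [13]. The lower bound is an equality at $\gamma=0$, where $\Delta=1$.

## 4 Time dependent problem: expansion from a point

### 4.1 Two scaling laws

Consider a density that is a dilation of the ergodic one by a factor $z(t)$, with $z(0)=0$ and $z(\infty)=1$. Without interactions the profile is Gaussian, and

$$
\ddot z_{\rm G}=z_{\rm G}-z_{\rm G}^{-3},\qquad z_{\rm G}(t)=\sqrt{1-e^{-2t}} .
$$

Without noise it is an inverted parabola, and

$$
\ddot z_{\rm P}=z_{\rm P}-z_{\rm P}^{-2},\qquad\dot z_{\rm P}=(1-z_{\rm P})\sqrt{1+2/z_{\rm P}} .
$$

We take these equations as definitions. The second one integrates to

$$
t=\frac2{\sqrt3}\operatorname{artanh}\sqrt{\frac{3z_{\rm P}}{z_{\rm P}+2}}-2\operatorname{artanh}\sqrt{\frac{z_{\rm P}}{z_{\rm P}+2}} .
$$

The product $(1-z_{\rm P})e^{\sqrt3t}$ decreases from $1$ to $6(2+\sqrt3)^{-\sqrt3}\approx0.613$, so that

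$$
0.6\,e^{-\sqrt3t}\le1-z_{\rm P}(t)\le e^{-\sqrt3t}. \tag{13}
$$

**Theorem 2.** *Let $m_0=\delta_0$, and let $\Sigma_t$ be the standard deviation of $m(t)$. For every $\gamma$, $T$ and $c$ satisfying the standing assumptions, and all $0\le t\le T$,*

$$
z_{\rm P}(t)-2e^{t-T}\;\le\;1-\frac{W(t)}{\Sigma_{\rm er}}\;\le\;\frac{\Sigma_t}{\Sigma_{\rm er}}\;\le\;z_{\rm G}(t)+e^{t-T}. \tag{14}
$$

By uniqueness the solution is even, so $\bar x=0$ and $Y$ is odd. The middle inequality is the triangle inequality $\|x\|\le\|Y\|+\|Y-x\|$. The next two subsections prove the outer ones.

### 4.2 The Gaussian law is an upper bound

We prove a bound on each quantile:

$$
0\le Y(t,x)\le z(t)\,x\quad\text{for }x\ge0,\qquad z=z_{\rm G}+e^{t-T}. \tag{15}
$$

We apply Lemma 3 on the half-line with

$$
y=\frac xz,\qquad\tilde f=\int_0^y\rho,\qquad\alpha=-\dot z\,y+\frac{p(y)}z,\qquad\tilde\theta=\alpha+\gamma\tilde f .
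$$

The equation for $\tilde f$ follows from $\rho'=-2p\rho$. Using $Lp=y+\gamma\rho'$, one finds

$$
-\tilde\theta_t-\tfrac12\tilde\theta_{xx}+\alpha\tilde\theta_x=\ddot z\,y+\Big[\frac y{z^3}-\gamma\rho'(y)\Big(\frac1{z^2}-\frac1{z^3}\Big)\Big].
$$

By Lemma 4, the bracket is at most $y/z^3$ when $z\le1$, and at most $y(2z^{-2}-z^{-3})\le y$ when $z\ge1$. In both cases it is at most $y/z_{\rm G}^3$. Since $\ddot z=z-z_{\rm G}^{-3}$, the whole expression is at most $zy=x$. At the final time, $z\ge1$ and $\dot z\ge1$, so $\alpha\le-y+p(y)\le0\le c'$.

Finally, $\sup_{x\ge0}(\tilde f-f)(t_0,x)\to0$ as $t_0\to0$. Indeed, $\tilde f$ vanishes at $0$ and is uniformly Lipschitz because $z\ge e^{-T}$, while $f\ge0$ and $f(t_0,x)\to\frac12$ for every $x>0$. Lemma 3 gives $\tilde f\le f$, which is (15). The last inequality of (14) follows.

### 4.3 The parabolic law is a lower bound

#### 4.3.1 A differential inequality

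Define the non-negative functions

$$
h(\eta)=\begin{cases}\eta\big(1-(1+\eta)^{-2}\big),&-1<\eta\le1,\\ \eta-\frac14,&\eta\ge1,\end{cases}\qquad\qquad\chi(b)=\Big(\frac1{2b}-1\Big)_+^2 .
$$

**Lemma 5.** *For every solution, whatever its initial distribution, and for $0<t\le T$,*

$$
\frac12\frac{d^2}{dt^2}W^2\ge\|\xi_t\|^2+W^2+\int P_{\rm er}\,h(\eta)\,dx+\int\Pi\,\chi(b)\,dx. \tag{16}
$$

*Proof.* By (12), the left-hand side equals $\|\xi_t\|^2+W^2+\int(P_{\rm er}-\Pi)\eta$. Write $-\eta=1-1/b=j(b)+\chi(b)$, so that

$$
b^2j(b)=\begin{cases}b^2-b,&b\ge\frac12,\\-\frac14,&b\le\frac12 .\end{cases}
$$

This function of $b$ is $C^1$ and non-decreasing. By (11) and an integration by parts,

$$
\int\Pi j=\int(P_{\rm int}b^2+P_{\rm kin}b^3)j+\frac14\int\rho\,\frac{d(b^2j)}{db}\,b_x^2\;\ge\;\int(P_{\rm int}b^2+P_{\rm kin}b^3)j .
$$

It remains to bound $P_{\rm er}\eta+(P_{\rm int}b^2+P_{\rm kin}b^3)j$ from below, using $P_{\rm kin}\ge0$. For $b\ge\frac12$ it equals

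$$
P_{\rm int}\,\eta(1-b^2)+P_{\rm kin}\,\eta(1-b^3)\ge P_{\rm er}\,\eta(1-b^2),
$$

because $\eta$ and $b^2-b^3$ have the same sign. For $b\le\frac12$ it equals $P_{\rm er}\eta-\frac14(P_{\rm int}+bP_{\rm kin})\ge P_{\rm er}(\eta-\frac14)$. ∎

The last term of (16) comes from regions stretched by more than a factor two, where diffusion works against convexity. For $m_0=\delta_0$ it is non-negative by (7).

#### 4.3.2 Reduction to an ordinary differential equation

Let $w=W/\Sigma_{\rm er}$ and $\varepsilon=e^{t-T}$. Let $\mathsf E$ denote the average with respect to the probability measure $P_{\rm er}\,dx/\Sigma_{\rm er}^2$.

By (15), (8) and parity, the function $Z$ of (9) satisfies $Z\le\varepsilon$. Moreover $\mathsf E\eta=\mathsf EZ\le\varepsilon$, since both averages equal $\langle x,\xi\rangle/\Sigma_{\rm er}^2$. Set $s=(\mathsf E\eta_-^2)^{1/2}<1$, so that $\mathsf E\eta_+\le\varepsilon+s$. By (10),

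$$
w^2=\mathsf E[\eta Z]\le\mathsf E\big[\eta_-|Z|\big]+\varepsilon\,\mathsf E\eta_+\le sw+\varepsilon(\varepsilon+s).
$$

This says that $(w+\varepsilon)(w-\varepsilon-s)\le0$, and hence $s\ge w-\varepsilon$.

Let $\phi(y)=(1-y)^{-2}-1$. For $0\le y<1$,

$$
h(-y)=y\,\phi(y)=\sum_{n\ge2}ny^n
$$

is a convex function of $y^2$. Jensen's inequality gives $\mathsf Eh(\eta)\ge s\,\phi(s)$.

Wherever $w>2\varepsilon$, we have $\|\xi_t\|\ge|\dot W|$, and (16) with (7) implies

$$
\ddot w\ge w+\frac{w-\varepsilon}w\,\phi(w-\varepsilon)\ge w+\phi\Big(\frac{(w-\varepsilon)^2}w\Big)\ge w+\phi(w-2\varepsilon).
$$

Here we used that $\phi$ is convex and increasing, with $\phi(0)=0$. Since $\ddot\varepsilon=\varepsilon$, the function $y=w-2\varepsilon$ satisfies $\ddot y\ge y+\phi(y)$ wherever it is positive. The function $y_{\rm P}=1-z_{\rm P}>0$ satisfies the same relation with equality. Thus $y-y_{\rm P}$ cannot have a positive maximum in $(0,T)$.

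As $t\to0$ we have $\Sigma_t\to0$, so $w\to1=y_{\rm P}(0)$. At $t=T$, (15) gives $|\xi|\le|x|$, so $w\le1$ and $y<0$. Therefore $y\le y_{\rm P}$ on $[0,T]$. This is the first inequality of (14), and Theorem 2 is proved. ∎

### 4.4 Neither bound can be improved

**Theorem 3.** *Let $m_0=\delta_0$ and $0<t\le T$.*

*(i) If $\gamma=0$ and $c=x^2/2$, then $\Sigma_t/\Sigma_{\rm er}=z_{\rm G}(t)$.*

*(ii) If $c=0$, then $\limsup_{\gamma\to\infty}\Sigma_t/\Sigma_{\rm er}\le z_{\rm P}(t)$, and consequently*

$$
\liminf_{\gamma\to\infty}\frac{W(t)}{\Sigma_{\rm er}}\ge0.6\,e^{-\sqrt3t}. \tag{17}
$$

In case (i), $u_x=x$ and $X$ is an Ornstein–Uhlenbeck process of variance $(1-e^{-2t})/2$, while $\Sigma_{\rm er}^2=\frac12$. The first claim of (ii) is proved in Appendix C, and (17) then follows from (13) and (14).

As $T\to\infty$, the functions $z_{\rm P}$ and $z_{\rm G}$ are therefore the best bounds valid for all $\gamma$. In that limit, Theorem 2 confines $W/\Sigma_{\rm er}$ between $\frac12e^{-2t}$ and $e^{-\sqrt3t}$. In particular, the even mode $Q_1e^{-\omega_0t}$ proposed in [1] is absent from the solution at every noise level.

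The transient time estimated in [1] is, on the other hand, accurate. In our notation it equals $\pi/(2\sqrt2\,\omega_0)$, and at that time $z_{\rm P}>0.90$ and $z_{\rm G}<0.95$. In a long game, the crowd has then reached between 90% and 95% of its ergodic width, whatever $\sigma$ and $g$.

## 5 The game with general initial data

Let $\ell_{\rm er}=\int|x|\rho\,dx$.

**Theorem 4.** *Under the standing assumptions, let $m_0$ be supported in $(-R,R)$. Then, for $0\le t\le T$,*

$$
W(t)\le C\,\Sigma_{\rm er}\Big(e^{-\sqrt3\,t}+e^{-\sqrt3\,(T-t)}\Big), \tag{18}
$$

*where $C$ depends only on an upper bound for $R/\ell_{\rm er}$. The exponent of the first term cannot be replaced by a larger one.*

The last claim follows from (17), by letting $T\to\infty$ and then $t\to\infty$.

The constant is indeed uniform in the noise. We have $\ell_{\rm er}=2P_{\rm er}(0)\ge\gamma\rho(0)^2$, and $\ell_{\rm er}\ge1/(4\rho(0))$ because $\rho\le\rho(0)$. Hence $\ell_{\rm er}^3\ge\gamma/16$. In the original units this reads $\ell_{\rm er}^3\ge|g|/(16\mu\omega_0^2)$, so for given $m_0$, $g<0$, $\mu$ and $\omega_0$, one constant $C$ serves for all $\sigma$.

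### 5.1 Comparison with the expansion from a point

Let $(f^0,\theta^0,Y^0)$ belong to the solution issued from $\delta_0$, and set $r(t)=R\cosh(T-t)/\cosh T$. Since $\ddot r=r$, the pair

$$
\tilde f=f^0(t,x-r),\qquad\tilde\theta=\theta^0(t,x-r)-\dot r
$$

satisfies both differential relations of Lemma 3 on $\mathbb R$ with equality. Also $\alpha(T)=c'(x-r(T))\le c'(x)$. As $t_0\to0$, $\sup(\tilde f-f)(t_0,\cdot)\to0$, because the support of $m_0$ lies strictly to the left of $R$.

Thus $Y\le Y^0+r$. By reflection, $|Y-Y^0|\le r$, and so $|\bar x|\le r$.

Let $K=1+4R/\ell_{\rm er}$. From (15) we get $|\xi|\le|x|+2r$, and therefore

$$
W\le K\Sigma_{\rm er}. \tag{19}
$$

We also get $\xi\operatorname{sgn}x\le e^{t-T}|x|+2r$. Since $P_{\rm er}(x)\ge\ell_{\rm er}\int_{|x|}^\infty\rho$ and $\xi$ has zero mean,

$$
Z\le\varepsilon(t):=e^{t-T}+\frac{2r}{\ell_{\rm er}}\le K\big(e^{-t}+e^{t-T}\big). \tag{20}
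$$

From now on we work on $[t_1,T-t_1]$ with $t_1=\log(64K)$, where $\varepsilon\le\frac1{32}$. For times within $t_1+2$ of $0$ or $T$, (18) already follows from (19).

### 5.2 Stretched regions

The pressure may now be negative. To handle the last term of (16), define

$$
N(t)=\frac12\int\rho(x)\Big(\int_{b(t,x)}^\infty\chi(s)\,ds\Big)dx\ge0 .
$$

The first inequality of (7) reads $\Pi\ge-\frac12\rho b_t$, so

$$
\int\Pi\,\chi(b)\,dx\ge\dot N. \tag{21}
$$

The function $\chi(s)$ is at most $1/(4s^2)$ and vanishes for $s\ge\frac12$. Since $P_{\rm er}\ge\rho/2$ by Lemma 4,

$$
N\le\frac18\int\rho\,(\eta-1)_+\,dx\le\frac14\int P_{\rm er}(\eta-1)_+\,dx. \tag{22}
$$

Set $\tilde h(\eta)=h(\eta)-\frac{\sqrt3}2(\eta-1)_+$. We claim that, for $\eta>-1$ and $Z\le\varepsilon\le\frac1{32}$,

$$
4\eta Z\le\tilde h(\eta)+2(1+12\varepsilon)Z^2. \tag{23}
$$

For $\eta\le1$ we have $\tilde h=\eta^2(2+\eta)/(1+\eta)^2$. There are four cases.

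- If $\eta\le0$, then $\tilde h\ge2\eta^2$, and $4\eta Z\le2\eta^2+2Z^2$.
- If $0\le\eta\le6\varepsilon$, then $\tilde h\ge2\eta^2/(1+2\eta)$, and $4\eta Z\le2\eta^2/(1+2\eta)+2(1+2\eta)Z^2$.
- If $6\varepsilon\le\eta\le1$, then $\tilde h\ge\frac23\eta^2\ge4\eta\varepsilon\ge4\eta Z$.
- If $\eta\ge1$, then $\tilde h\ge\eta/8\ge4\eta Z$.

Integrating (23) against $P_{\rm er}$ and using (10) gives $\int P_{\rm er}\tilde h\ge(2-24\varepsilon)W^2$. With (22),

$$
\int P_{\rm er}\,h(\eta)\,dx\ge(2-24\varepsilon)W^2+2\sqrt3\,N. \tag{24}
$$

### 5.3 Approaching and leaving the ergodic state

Let $J=N-\langle\xi,\xi_t\rangle$ and $\kappa=\sqrt{3-24\varepsilon}$. Equations (16), (21) and (24) give

$$
-\dot J\ge\|\xi_t\|^2+\kappa^2W^2+2\sqrt3\,N\ge2\kappa|J|. \tag{25}
$$

We first bound $J$. By (22), and since $\int P_{\rm er}\eta=\int P_{\rm er}Z$,

$$
N\le\tfrac14\int P_{\rm er}(1+\eta)\,dx\le\tfrac14(1+\varepsilon)\Sigma_{\rm er}^2 .
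$$

Together with (19) and $\langle\xi,\xi_t\rangle=\frac12\frac d{dt}W^2$, this shows that the average of $J$ over any unit subinterval is at most $K^2\Sigma_{\rm er}^2$ in absolute value. Since $J$ is non-increasing, $|J|\le K^2\Sigma_{\rm er}^2$ on $[t_1+1,T-t_1-1]$.

Next, $\kappa\ge\sqrt3(1-8\varepsilon)$, and $\int\varepsilon\,dt\le2K$ by (20). We integrate $\dot J\le-2\kappa J$ forward from $t_1+1$, and $\dot J\le2\kappa J$ backward from $T-t_1-1$. This gives

$$
-C_K\Sigma_{\rm er}^2\,e^{-2\sqrt3(T-t)}\le J(t)\le C_K\Sigma_{\rm er}^2\,e^{-2\sqrt3t},
$$

with $C_K$ depending only on $K$. Finally, by (25) and $\kappa\ge1$,

$$
W(t)^2\le2\int_t^{t+1}\big(W^2+\|\xi_t\|^2\big)ds\le2\big(J(t)-J(t+1)\big)
$$

for $t_1+1\le t\le T-t_1-2$. This proves (18). ∎

## 6 Conclusion

For the one-dimensional game with linear repulsion, a quadratic gain, compactly supported initial data and a smooth, even, convex terminal cost, the shape of the crowd approaches the ergodic state at least as fast as $e^{-\sqrt3\omega_0t}$. This is the best rate valid at all noise levels. For a crowd issued from the origin, the parabolic and Gaussian laws enclose the exact width up to a terminal correction, so the width can be estimated without matching the two regimes.

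Our proofs use the linear coupling in the cancellation (4), and dimension one in the ordering of agents. They do not cover higher dimensions or other gains, and they give no individual lower bounds for the higher Legendre frequencies.

## A Existence, uniqueness and growth estimates

**Existence.** Let $\hat m\ge0$ satisfy $\int\hat m(t,x)\,dx\le1$ for all $t$, and use it in place of $m$ in (2). Since $G_s\le(2\pi s)^{-1/2}$, Jensen's inequality gives

$$
0\le-\log\Phi(t,x)\le\mathbb E[S_t\mid X_t=x]\le C(1+x^2),
$$

with $C$ independent of $\hat m$. The marginals $m=\Phi\Gamma$ of the resulting measure therefore satisfy $m\le\Gamma\le M\,G_t*m_0$, with $M$ independent of $\hat m$.

The functions $\hat m$ that also obey this upper bound form a closed convex subset of $L^1((0,T)\times\mathbb R)$, which the map $\hat m\mapsto m$ preserves. The image is relatively compact, by interior parabolic Hölder estimates and domination.

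The map is also continuous. If $\hat m_n\to\hat m$ in $L^1$, then $\int_0^T\!\int|\hat m_n-\hat m|(s,x)\,G_s(x-y)\,dx\,ds\to0$ uniformly in $y$, because times $s\le s_0$ contribute $O(\sqrt{s_0})$. The measures (2) thus converge in total variation. Schauder's theorem gives a solution.

**Uniqueness.** For two solutions, $\log(d\mathbb Q_1/d\mathbb Q_2)$ is the sum of $-\gamma\int(m_1-m_2)(t,X_t)\,dt$ and a function of $X_0$, and both terms are bounded. The relative entropies therefore satisfy

$$
H(\mathbb Q_1|\mathbb Q_2)+H(\mathbb Q_2|\mathbb Q_1)=-\gamma\iint(m_1-m_2)^2\le0,
$$

so $\mathbb Q_1=\mathbb Q_2$. This is the monotonicity argument of [2].

**Growth.** Fix $t_0>0$. Call a function *tame* if it is bounded by a polynomial in $x$, uniformly for $t\in[t_0,T]$.

Iterating local parabolic estimates shows that $\Phi$ and $\Gamma$ are smooth. Their derivatives are bounded by a polynomial times their supremum on a slightly larger cylinder. Hence all derivatives of $m$ are bounded on the strip. Jensen's inequality for Brownian bridges, with $m\le M(2\pi t)^{-1/2}$, gives $\Gamma\ge e^{-C(1+x^2)}$.

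Now differentiate the Feynman–Kac formula for $\Phi$ with respect to $x$. Each ratio $\partial_x^n\Phi/\Phi$ is bounded by the average of a polynomial in $|x|$ and in the supremum of a Brownian path. The average is taken under a probability measure of density at most $e^{C(1+x^2)}$ with respect to Wiener measure. The supremum has Gaussian tails under Wiener measure, so this average is tame.

The same argument applies to $\Gamma$, represented by bridges starting at time $t_0/2$ from the measure $\Gamma(t_0/2,y)\,dy$, which has Gaussian tails. Time derivatives follow from the equations. This proves Lemma 1.

**Displacements.** The Gaussian bounds on $m$ and $\rho$ show that $Y$ grows at most linearly. Since $(\log m)_x$ is tame, $m(t,y)$ is at most a polynomial times the mass on either side of $y$. The mass beyond $Y(t,x)$ equals the ergodic mass beyond $x$, which is $O(\rho(x))$ on the side away from the origin. Thus $b$ is tame.

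By Lemma 1, so are $Y_t$, $Y_{tt}$, $b_t/b$, $\Pi/(\rho b)$ and $b_x=(\log m)_x(t,Y)+2pb$. Since $1/b=Y_x$, all integrands in sections 3.3, 4.3 and 5 are bounded by $C\rho\,(1+x^2)^n(1+Y_x)$ for some $n$. The integral of this expression is bounded uniformly on $[t_0,T]$, as one integration by parts shows. All boundary terms are of the form $\rho$ times a tame function, and vanish at infinity. Consequently $W^2$ is $C^2$, and $N$ is locally Lipschitz, with (21) valid almost everywhere.

## B Proof that $\theta$ and $\theta^*$ are monotone

By (4), Lemma 1 and Itô's formula,

$$
\theta(t,x)=\mathbb E^{\mathbb Q}\Big[\int_t^TX_s\,ds+c'(X_T)+\gamma f(T,X_T)\;\Big|\;X_t=x\Big].
$$

Two solutions of a one-dimensional stochastic equation with locally Lipschitz drift, driven by the same noise, keep their order. As $c'$ and $f$ are non-decreasing, so is $\theta(t,\cdot)$. It is then the derivative of the convex function $u+\gamma\int_0^xf$, which grows at most quadratically. Hence $\theta$ grows at most linearly.

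Now let $m_0=\delta_0$. From (4),

$$
\mathcal F(t\theta^*-x)=\theta^*+tx-u_x^*=tx+\gamma f .
$$

Itô's formula for the reversed diffusion gives, for $0<t_0<t/2$,

$$
t\theta^*(t,x)-x=\mathbb E^{\mathbb Q}\Big[\int_{t_0}^t\big(sX_s+\gamma f(s,X_s)\big)ds+\big(t_0\theta^*(t_0,X_{t_0})-X_{t_0}\big)\;\Big|\;X_t=x\Big].
$$

The expectation of the integral is non-decreasing in $x$, by the same ordering argument. It remains to show that the last term vanishes as $t_0\to0$, for fixed $(t,x)$.

The conditional density of $X_{t_0}$ is at most $C\,\Gamma(t_0,\cdot)\le CM\,G_{t_0}$. Duhamel's formula, with $\|(\frac12x^2+\gamma m)\Gamma(s)\|_{L^1}\le Cs^{-1/2}$, gives $\|\Gamma_x(t_0)\|_{L^1}\le Ct_0^{-1/2}$. Since $\theta^*=-\Gamma_x/\Gamma+\gamma f$, the last term has expectation $O(\sqrt{t_0})$. Thus $t\theta^*-x$ is non-decreasing in $x$, which completes the proof of Lemma 2.

## C The small noise limit

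We prove the first claim of Theorem 3(ii). Let $\pi_a(x)=\frac3{4a^3}(a^2-x^2)_+$. If a probability density $n$ has second moment $a^2/5$, then

$$
\int n^2\ge2\int n\pi_a-\int\pi_a^2\ge\frac6{5a}-\frac3{5a}=\frac3{5a}. \tag{26}
$$

Let $R_{\rm TF}=(3\gamma/2)^{1/3}$ be the Thomas–Fermi radius. By (8) and Lemma 4, $\Sigma_{\rm er}^2\ge\frac\gamma2\int\rho^2$. With (26), this gives $\sqrt5\,\Sigma_{\rm er}\ge R_{\rm TF}$. It therefore suffices to show that $\limsup\sqrt5\,\Sigma_t/R_{\rm TF}\le z_{\rm P}(t)$.

By the Gibbs variational principle and the convexity of $\int m^2$, the measure $\mathbb Q$ minimizes

$$
\mathcal C(\mathbb Q')=H(\mathbb Q'|\mathbb P)+\int_0^T\!\!\int\Big(\frac{x^2}2n+\frac\gamma2n^2\Big)dx\,dt,
$$

where $n$ is the flow of marginals of $\mathbb Q'$. For $z\in H^1(0,T)$ with $z\ge0$ and $z(0)=0$, define

$$
\mathcal S[z]=\int_0^T\Big(\frac{\dot z^2}2+\frac{z^2}2+\frac1z\Big)dt .
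$$

**Upper bound.** Take for $\mathbb Q'$ the law of $R_{\rm TF}\,z(t)\,U+B_t$, where $U$ has density $\pi_1$ and is independent of the Brownian motion $B$. The entropy is bounded by convexity and the Cameron–Martin formula. Convolution with $G_t$ can only reduce $\int n^2$. Hence

$$
\mathcal C(\mathbb Q)\le\tfrac15R_{\rm TF}^2\inf\mathcal S+\tfrac14T^2 .
$$

**Lower bound.** Under $\mathbb Q$, write $X=A+B$ with $\dot A=-u_x$, so that $H(\mathbb Q|\mathbb P)=\frac12\mathbb E^{\mathbb Q}\int\dot A^2dt$. Set

$$
\zeta(t)=\frac{(5\,\mathbb E^{\mathbb Q}A_t^2)^{1/2}}{R_{\rm TF}},\qquad\delta=\frac{\sqrt{5T}}{R_{\rm TF}} .
$$

Then $|\zeta-\sqrt5\,\Sigma_t/R_{\rm TF}|\le\delta$ and $\dot\zeta^2\le5\,\mathbb E^{\mathbb Q}\dot A^2/R_{\rm TF}^2$. By (26),

$$
\frac{5\,\mathcal C(\mathbb Q)}{R_{\rm TF}^2}\ge\int_0^T\Big(\frac{\dot\zeta^2}2+\frac{(\zeta-\delta)_+^2}2+\frac1{\zeta+\delta}\Big)dt .
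$$

As $\gamma\to\infty$, $\delta$ tends to zero and $\zeta$ stays bounded in $H^1$, hence relatively compact for uniform convergence. By weak lower semicontinuity and Fatou's lemma, every limit point $z$ minimizes $\mathcal S$.

Suppose that $z>z_{\rm P}$ on some maximal interval. There $z>0$, so $\ddot z=z-z^{-2}$, and $z-z_{\rm P}$ is strictly convex. This difference vanishes at the left endpoint. The interval must therefore extend to $T$, with $\dot z(T)>\dot z_{\rm P}(T)>0$. This contradicts the natural boundary condition $\dot z(T)=0$. Hence $z\le z_{\rm P}$, as required. ∎
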